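\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\Large\bf A diagonal quasi-Newton method with a scale-free bicriteria\\[2pt]
guarantee for convex minimization over sparse symmetric sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Methods for minimizing over the $s$-sparse points of a closed convex
permutation-symmetric set $C$ are usually analyzed through stationarity. We
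prove a global guarantee for every such set, at the price of additional
nonzeros. The objective is convex and differentiable, its curvature along
coordinate $i$ is at most an unknown $L_i$, and it is $\lambda$-strongly convex
in the metric $\operatorname{diag}(L)$ on vectors with $61s/(\eta\lambda)$
nonzeros. For a quadratic, $\lambda$ can be taken to be a sparse eigenvalue of
the correlation matrix. Given $\lambda$ and $\eta\le1/14$, a randomized diagonal
quasi-Newton method returns a point of $C$ with at most
$(1+14\eta)(1+1/\lambda)s+7/\eta$ nonzeros whose value is at most the global
$s$-sparse minimum plus $\epsilon$. It uses polynomially many inexact convex
solves and, in expectation, polynomially many function and gradient evaluations.
The sparsity bound does not depend on the scaling of the variables, the largest
Hessian eigenvalue, the accuracy, or the description of $C$. An oracle lower
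bound for $C=\R^n$ shows that the leading term $s/\lambda$ is optimal, including
its constant. In contrast, projection stationarity on general symmetric sets
gives no such guarantee with any number of additional nonzeros.
\end{abstract}

\noindent\textbf{Keywords:} Sparse optimization; symmetric sets; diagonal
quasi-Newton models; global optimality; majorization.

\section{Introduction}\label{sec:intro}

Let $C\subseteq\R^n$ be closed, convex and invariant under coordinate
permutations, and put $C_r:=\{x:\|x\|_0\le r\}$. For an integer $1\le s<n$ and
$f\in C^1(\R^n)$ with gradient $g$, our problem is
\begin{equation}\label{eq:ccop}\tag{\texttt{CCOP}}
f_*:=\min_{x\in\Omega}f(x),\qquad \Omega:=C\cap C_s\ne\varnothing .
\end{equation}
Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev~\cite{source} treat it with
diagonal quasi-Newton trials safeguarded by a projected-gradient step. Their main
guarantees are stationarity statements supplied by the safeguard. They claim
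neither global optimality nor a provable benefit from the diagonal models. We
show that, for convex $f$ and a relaxed cardinality bound, a method built on
learned diagonal models has a global guarantee that projected gradient lacks.

Write $D(y,x):=f(y)-f(x)-g(x)^T(y-x)$ and $\|u\|_b^2:=\sum_ib_iu_i^2$. We assume
that there are a positive vector $L$ and a number $\lambda\in(0,1]$ with
\begin{align}
D(x+te_i,x)&\le\tfrac12L_it^2 &&(x\in\R^n,\ t\in\R,\ 1\le i\le n),\label{eq:upper}\\
D(y,x)&\ge\tfrac\lambda2\|y-x\|_L^2 &&(x,y\in C_r).\label{eq:lower}
\end{align}
The vector $L$ is not known to the method, and rescaling the variables does not
change $\lambda$. For least squares, one may take for $\lambda$ the smallest
$2r$-sparse eigenvalue of the Gram matrix of the normalized columns. If
$H\preceq\nabla^2f\preceq\kappa H$ for some positive diagonal $H$, one may take
$\lambda=1/\kappa$. The best $1/\lambda$ can be far smaller than every such
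$\kappa$. For the Hessian $I+\one\one^T$ it equals $2$, while $\kappa\ge n+1$.

\textbf{Related work.}
Beck and Hallak~\cite{BH} developed projections and optimality conditions
for~\eqref{eq:ccop}. Penalty decomposition and coordinate search give
stationarity or local convergence~\cite{LZ,source,KSB}.

Global results mostly concern $C=\R^n$, and ask how many nonzeros suffice to
reach $f_*+\epsilon$. With restricted condition number $\kappa$, hard
thresholding uses $O(\kappa^2s)$~\cite{JTK}. Modified thresholding~\cite{LB} and
adaptive regularization~\cite{AS21,AS22} use $O(\kappa s)$. The analysis
in~\cite{AS21} needs smoothness only along pairs of coordinates, in a given
scaling. Greedy selection needs only coordinatewise smoothness, but loses a
factor $\log(1/\epsilon)$~\cite{SSZ,DK}. Under a small-set expansion hypothesis,
the exponent of $\kappa$ cannot be lowered for least squares~\cite{LMW}. Bounds
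in terms of the rank of the data appear in~\cite{AdE,YL}.

Less is known under constraints. De Vazelhes, Yuan and
Gu~\cite[Theorem~3.7]{VYG} reach $(1+2\rho)f_*+\epsilon$ with
$O(\kappa^2s/\rho^2)$ nonzeros for $f\ge0$. They require projection onto $C$ to
preserve supports, which excludes the simplex. The block Frank--Wolfe argument
of~\cite{AHHL} applies whenever one can project onto $\Omega$. It adds $s$
nonzeros per iteration and leads to $O(\kappa s\log(1/\epsilon))$. We know of no
published accuracy-independent bound for general symmetric sets.

\textbf{Obstacle and construction.}
The variables cannot simply be normalized, because this destroys the symmetry of
$C$. Moreover, one curvature measurement determines $L_i$ only within a factor
$1/\lambda$. Finally, \eqref{eq:upper} is suited to rounding the coordinates
independently, whereas feasibility forces them to move together.

We work on the majorization relaxation of Kim, Tawarmalani and
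Richard~\cite{KTR} with a perspective term~\cite{FG,AFS}, and take damped long
steps as in~\cite{AHHL}. The diagonal is learned from below, as in coordinate
descent~\cite{Nesterov}. Nonzeros are removed by null-space moves~\cite{BF} and
by Gaussian moves in a subspace~\cite{LM}, both chosen orthogonal to the current
weights~\cite{LRR}. Two estimates join these known tools. First, a Gaussian move
either costs almost as little as independent rounding or exposes an
underestimated diagonal entry, with probability bounded below
(Lemma~\ref{lem:gauss}). Second, the cost of keeping the iterates sparse is
proportional to the stepsize (Proposition~\ref{prop:descent}).

\textbf{Contributions.}
Let $f$ be convex, let $\eta\in(0,1/14]$, and let
\eqref{eq:upper}--\eqref{eq:lower} hold with $r\ge61s/(\eta\lambda)$. For every
set $C$ as above, Theorem~\ref{thm:main} produces
\[
\widehat x\in C,\qquad f(\widehat x)\le f_*+\epsilon,\qquad
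\|\widehat x\|_0\le(1+14\eta)\Big(1+\frac1\lambda\Big)s+\frac7\eta .
\]
The method is given $\lambda$. Counting a convex solve as one operation, its
expected work is polynomial in $n$, $1/\lambda$, $1/\eta$ and the logarithm of an
initial gap divided by $\epsilon$. For $\R^n$, the orthant, the simplex and
$\ell_1$-balls, the factor $1+1/\lambda$ improves to $1/\lambda$
(Corollary~\ref{cor:mass}). On $\R^n$, any fixed smaller factor requires
superpolynomially many evaluations, even if $L$ is known
(Theorem~\ref{thm:lower}). Thus, to leading order in $1/\lambda$, neither a
symmetric constraint nor an unknown scaling increases the worst-case number of
nonzeros.

Sections~\ref{sec:prelim}--\ref{sec:analysis} contain the geometry, the method
and its analysis. Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries and stationarity}\label{sec:prelim}

We first identify changes of a point that every symmetric set permits. We then
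show why stationarity cannot give the desired guarantee.

\subsection{Notation and majorization}

Unmarked norms are Euclidean. For $\sigma\in\{+,-\}$, let $x^\sigma$ be the
positive part of $\sigma x$, and let $I_\sigma(x):=\{i:\sigma x_i>0\}$. Let
$T_l(x)$ be the sum of the $l$ largest entries of $x$, with $T_0=0$. We write
$x\prec v$ if $T_l(x)\le T_l(v)$ for all $l$, with equality for $l=n$. By Rado's
theorem~\cite[2.B.3]{MOA}, this holds exactly when $x$ is a convex combination of
permutations of $v$.

For a \emph{pattern} $k\in\{0,\dots,s\}$, put $k_+:=k$, $k_-:=s-k$ and
\begin{align*}
Z_k&:=\{v\in C:\ v_1\ge\dots\ge v_n,\ v_{k+1}=\dots=v_{n-s+k}=0\},\\
K_k&:=\{x:\ x\prec v\text{ for some }v\in Z_k\}.
\end{align*}
The set $K_k$ is convex, because $T_l$ is convex and is linear on sorted vectors.
Rado's theorem gives $K_k\subseteq C$. A point of $\Omega$ with $k$ positive
entries belongs to $K_k$. The next lemma adapts the water-filling construction
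of~\cite[Proposition~3.4]{KTR} to two signs.

\begin{lemma}[Free redistribution below a cap]\label{lem:cap}
Let $x\in K_k$. There are \emph{caps} $\tau_+,\tau_->0$, computable by sorting,
with
\begin{equation}\label{eq:cap}
\sum_i\min\{1,x_i^\sigma/\tau_\sigma\}\le k_\sigma\qquad(\sigma=\pm)
\end{equation}
and the following property. For each $\sigma$, replace the entries with
$0<\sigma x_i<\tau_\sigma$ by numbers $\tilde x_i$ that have the same sum and
satisfy $0\le\sigma\tilde x_i\le\tau_\sigma$. The resulting vector $\tilde x$
belongs to $K_k$ and satisfies~\eqref{eq:cap} with the same caps.
\end{lemma}
\begin{proof}
Take $v\in Z_k$ with $x\prec v$. Fix $\sigma$ and put $a=x^\sigma$ and
$\tilde a=\tilde x^\sigma$. Since $\sigma x\prec\sigma v$, we have
$T_l(a)=\max_{j\le l}T_j(\sigma x)\le T_l(v^\sigma)$. We choose $\tau_\sigma$ so
that also
\begin{equation}\label{eq:weak}
T_l(\tilde a)\le T_l(v^\sigma)\qquad(0\le l\le n).
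\end{equation}
If $\|a\|_0\le k_\sigma$, take any $\tau_\sigma>0$ not exceeding a positive entry
of $a$. Then $\tilde a=a$.

Otherwise $v^\sigma\ne0$, so $k_\sigma\ge1$, and by continuity some $\tau_\sigma$
gives equality in~\eqref{eq:cap}. Let $j\le k_\sigma$ be the number of entries
$a_i\ge\tau_\sigma$. Then $T_n(a)=T_j(a)+(k_\sigma-j)\tau_\sigma$. For $l\le j$
we have $T_l(\tilde a)=T_l(a)$. For $l\ge k_\sigma$ we have
$T_l(\tilde a)\le T_n(a)\le T_n(v^\sigma)=T_l(v^\sigma)$. For
$j\le l\le k_\sigma$ we have $T_l(\tilde a)\le T_j(a)+(l-j)\tau_\sigma$. This
affine function of $l$ is at most the concave function $T_l(v^\sigma)$ at both
ends of the range, hence throughout. This proves~\eqref{eq:weak}.

The vectors $\tilde x$ and $v$ have equal sums. If $l\le n-k_-$, then
$T_l(\tilde x)\le T_l(\tilde x^+)\le T_l(v^+)=T_l(v)$. If $l>n-k_-$, then
\[
T_l(\tilde x)=\one^T\tilde x+T_{n-l}(-\tilde x)\le\one^Tv+T_{n-l}(v^-)=T_l(v).
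\]
Hence $\tilde x\prec v$. The replacement does not change the left side
of~\eqref{eq:cap}.
\end{proof}

If $f$ is convex and $\|u\|_0\le p$, Jensen's inequality gives
\begin{equation}\label{eq:split}
D(x+u,x)\le\frac1p\sum_iD(x+pu_ie_i,x).
\end{equation}

\subsection{Stationarity does not control the objective}

On $\R^n$, enlarging the budget to $O(\kappa^2s)$ gives projected gradient a
global guarantee~\cite{JTK}. On a general symmetric set, no enlargement suffices.

\begin{example}[Failure at every budget]\label{ex:stuck}
Fix a budget $m\ge1$, let $n=m+1$, and put
\[
C=\{x:\ m\max\{0,x_1,\dots,x_n\}\le\one^Tx+0.1\},\qquad z=(1,\dots,1,0),
\]
\[
f(x)=\tfrac12\|x-z+8me_n\|^2+\tfrac12\sum_i(x_i-2)_+^2 .
\]
Then \eqref{eq:upper}--\eqref{eq:lower} hold with $L_i=2$, $\lambda=1/2$ and
$r=n$. Both $z$ and the $1$-sparse point $y=-0.1e_n$ belong to $C$, and
$f(y)-f(z)=-0.3m+0.005<0$.

Nevertheless, $z$ minimizes
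\[
g(z)^T(x-z)+\|x-z\|^2=8mx_n+\|x-z\|^2
\]
over $C\cap C_m$. The expression vanishes at $z$ and is nonnegative if $x_n\ge0$.
If $x_n<0$, then $x$ has at most $m-1$ positive entries, so the constraint gives
$\max\{0,x_1,\dots,x_n\}+|x_n|\le0.1$. The expression is then at least
$-0.8m+0.81m>0$.

Hence $z$ is a fixed point of projected gradient on $C\cap C_m$ for every
stepsize up to $1/2$, the reciprocal of the Lipschitz constant of $g$. It also
minimizes every diagonal quadratic model at $z$ that majorizes $f$ on $\R^n$,
since all entries of such a diagonal are at least $2$.
\end{example}

We therefore use the diagonal in a lower model, and enforce sparsity by separate
moves.

\section{The diagonal quasi-Newton method}\label{sec:method}

The inputs are $\lambda\in(0,1]$, $\eta\in(0,1/14]$ and $\epsilon>0$. They
determine
\begin{equation}\label{eq:par}
\delta:=\frac{\eta\lambda}{60},\quad
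\gamma:=\frac{\eta\lambda^2}{2n},\quad
\bar\theta:=(1-6\eta)\lambda,\quad
c:=\frac{1+\eta}{1-2\eta},\quad
d:=\Big\lceil\frac3\eta\Big\rceil .
\end{equation}

\subsection{Diagonal updates and the model}

The method stores a positive vector $b$. For $t\ne0$, the \emph{probe} $(z,i,t)$
computes
\[
q(z,i,t):=2D(z+te_i,z)/t^2 .
\]
It \emph{passes} if $q(z,i,t)\le(1+\eta)b_i$. A probe with $t=0$ passes by
convention. If a probe fails, we set $b_i:=q(z,i,t)$. This is a secant update in
function values: the new diagonal model at $z$ interpolates $f(z+te_i)$.

For a fixed pattern $k$, a \emph{state} is a pair $(x,\theta)$ with
\[
x\in K_k,\qquad\theta\in[0,1]^n,\qquad\one^T\theta\le s,\qquad
\theta_i>0\ \text{ whenever }x_i\ne0 .
\]
The states form a convex set. With the convention $0/0=0$, put
\[
V(x,\theta):=\sum_ib_i\Big(\frac{x_i^2}{\theta_i}-x_i^2\Big)\ge0 .
\]
A point of $\Omega\cap K_k$, paired with the indicator of its support, is a state
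with $V=0$. The model at $x$ is
\begin{equation}\label{eq:model}
M_x(x',\theta'):=f(x)+g(x)^T(x'-x)
+\tfrac\lambda2\big(\|x'-x\|_b^2+V(x',\theta')\big).
\end{equation}
The terms $\|x'\|_b^2$ cancel, so $M_x$ is convex. Minimizing it over the states
is a second-order cone program of polynomial size, together with the single
convex constraint $v\in Z_k$ in $s$ variables.

We use three potentials of the form
$f(x)+\frac12\sum_{x_i\ne0}b_i(x_i/\theta_i)^2\omega(\theta_i)$:
\begin{align*}
\Gamma:&\quad\omega(t)=(1-2\eta)\lambda\,t(1-t),\\
\Psi:&\quad\omega(t)=(1-\eta)\lambda\,t(1-t)+8t(\delta-t)_+,\\
\Phi:&\quad\omega(t)=c\,t(\bar\theta-t)+8\big(\delta^2-(\delta-t)_+^2\big)
\ \text{ for }t\le\bar\theta,\qquad\omega(t)=0\ \text{ for }t>\bar\theta .
\end{align*}
All three functions $\omega$ are nonnegative and vanish at zero. The potential
$\Gamma=f+\frac12(1-2\eta)\lambda V$ enters the stopping test, $\Psi$ governs the
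main iteration, and $\Phi$ governs the final rounding.

\subsection{Elimination and Gaussian moves}

A \emph{sweep} computes caps for the current $x$ by Lemma~\ref{lem:cap} and holds
them fixed during a sequence of moves. An index $i\in I_\sigma(x)$ is
\begin{itemize}
\item \emph{small} if $\theta_i<\delta$ and $|x_i|<\tau_\sigma$;
\item \emph{middle} if $\delta\le\theta_i\le(1-\eta)\bar\theta$ and
$|x_i|\le(1-\eta)\tau_\sigma$.
\end{itemize}
A move on a set $J\subseteq I_\sigma(x)$ replaces $(x,\theta)$ by
$(x+u,\theta+h)$, where $u$ and $h$ are supported on $J$ and
\begin{equation}\label{eq:move}
u_i=\frac{x_i}{\theta_i}h_i\quad(i\in J),\qquad
\one^Tu=0,\qquad\one^Th=0,\qquad\theta^Th=0 .
\end{equation}
Thus $x_i$ and $\theta_i$ change in proportion, and $\|\theta\|^2$ increases by
$\|h\|^2$.

\textbf{Elimination move.}
Let $J$ consist of four small indices of one sign, and let a potential be given.
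Choose $h\ne0$ satisfying~\eqref{eq:move}, oriented so that the directional
derivative of the potential is nonpositive. Scale it to the first point at which
some $i\in J$ reaches $\theta_i=0$, $\theta_i=\delta$ or $|x_i|=\tau_\sigma$.
Probe $(x,i,4u_i)$ for $i\in J$, and make the move if all four probes pass.

\textbf{Gaussian attempt.}
Let $J$ consist of $d$ middle indices of one sign. Choose a $(d-3)$-dimensional
space of displacements $u$ allowed by~\eqref{eq:move}. Let $\Pi$ be the projector
onto it that is orthogonal for $\|\cdot\|_b$. Draw independent
$G_i\sim N(0,\alpha^2/b_i)$ for $i\in J$, put $G_i=0$ otherwise, and set
$u:=\Pi G$. The scale $\alpha$ is fixed by $\E\|h\|^2=(\eta^2\delta/2)^2$.

For each of the four vectors $p\in\{\pm G,\pm(2u-G)\}$, make the probes
\begin{equation}\label{eq:path}
\Big(x+\sum_{i<j}p_ie_i,\ j,\ \pm p_j\Big)\qquad(j\in J).
\end{equation}
The attempt is \emph{accepted} if they all pass and
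\begin{equation}\label{eq:accept}
D(x+u,x)+D(x-u,x)\le c\|u\|_b^2,\qquad
\frac{\eta^4\delta}{8\sqrt d}\le\|h\|\le\eta\delta .
\end{equation}
We then move to whichever of $(x,\theta)\pm(u,h)$ has the smaller $\Phi$.
Otherwise the state is unchanged.

\subsection{The complete method}

\begin{algo}\label{alg}
Whenever a probe fails, update $b$ and return at once to S1 with the same
pattern. Each visit to S1 begins a new \emph{run}.
\begin{description}
\item[S0.] Set $b_i:=q(0,i,1)$ for all $i$. For each $k$ with
$Z_k\ne\varnothing$, choose $x^{[k]}\in Z_k$ and perform S1--S5. Return the
recorded point with the least value of $f$.
\item[S1.] Set $x:=x^{[k]}$, let $\theta$ be the indicator of its support, and
set $\ell:=-\infty$.
\item[S2.] Find a state $(x',\theta')$ at which $M_x$ is within $\epsilon/2$ of
its infimum over the states. Set $\ell:=\max\{\ell,M_x(x',\theta')\}$.
\item[S3.] If $\Gamma(x,\theta)\le\ell+\epsilon/2$, go to S5.
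\item[S4.] Set $(x,\theta):=(1-\gamma)(x,\theta)+\gamma(x',\theta')$. Start a
sweep and make elimination moves for $\Psi$ while possible. Go to S2.
\item[S5.] Start a sweep. Repeatedly make an elimination move for $\Phi$ or, if
none is available, a Gaussian attempt. When neither is available, record $x$.
\end{description}
\end{algo}

The vector $b$ is constant within a run. Only S5 uses randomness.

\section{Convergence analysis}\label{sec:analysis}

\begin{assumption}[Curvature and oracles]\label{ass}
The function $f\in C^1(\R^n)$ is convex and satisfies
\eqref{eq:upper}--\eqref{eq:lower} with the input value $\lambda$ and some
$r\ge\min\{n,61s/(\eta\lambda)\}$. The set $C$ is closed, convex and
permutation-invariant, and $\Omega\ne\varnothing$. Evaluations of $f$ and $g$,
real arithmetic and Gaussian sampling are exact. A convex solver finds a point of
$Z_k$ or reports that none exists, and returns the feasible approximate minimizer
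required in S2.
\end{assumption}

This assumption is in force throughout the section. By~\eqref{eq:lower}, $f$ is
coercive on $\Omega$, so $f_*$ is attained.

\subsection{Diagonal updates and moves}

\begin{lemma}[The diagonal is learned from below]\label{lem:diag}
At all times $\lambda L\le b\le L$. At most $2n\ln(1/\lambda)/\eta$ probes fail.
\end{lemma}
\begin{proof}
Every quotient $q(z,i,t)$ is at most $L_i$ by~\eqref{eq:upper}, and
$q(0,i,1)\ge\lambda L_i$ by~\eqref{eq:lower}. Each failure multiplies one entry
of $b$ by more than $1+\eta$, and $\ln(1+\eta)\ge\eta/2$.
\end{proof}

\begin{lemma}[Elimination]\label{lem:elim}
Every move of either kind produces a state satisfying~\eqref{eq:cap}. An
elimination move reduces the number of small indices and does not increase the
potential for which it is made. Every state entering S2 has $x\in C_r$.
\end{lemma}
\begin{proof}
An elimination move keeps $0\le\theta_i\le\delta$ and
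$0\le\sigma x_i\le\tau_\sigma$ on $J$. In a Gaussian move,
$|h_i|\le\eta\delta\le\eta\theta_i$, so the move keeps $0<\theta_i<\bar\theta$
and $0<\sigma x_i<\tau_\sigma$. Entries at or above their cap never move.
Lemma~\ref{lem:cap} therefore applies to the total change since the start of the
sweep. Together with $\one^Th=0$, this proves the first claim.

In an elimination move, one index of $J$ ceases to be small and no other index
becomes small. The passed probes and~\eqref{eq:split} give
\[
D(x+u,x)\le\tfrac14\sum_{i\in J}\tfrac12(1+\eta)b_i(4u_i)^2\le4\|u\|_b^2 .
\]
For both $\Psi$ and $\Phi$, the function $\omega$ is quadratic on $[0,\delta]$
with $\omega''\le-16$. The second-order change in the sum defining the potential
is therefore at most $-4\|u\|_b^2$. The first-order change of the whole potential
is nonpositive by the choice of orientation. Hence the potential does not
increase.

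At the end of S4, at most six indices are small. At most $s/\delta$ indices have
$\theta_i\ge\delta$, and by~\eqref{eq:cap} at most $s$ entries are at or above
their caps. So $\|x\|_0\le s/\delta+s+6\le61s/(\eta\lambda)$. The point set in S1
is $s$-sparse.
\end{proof}

Elimination loses a constant factor in curvature, which is why it is confined to
weights below $\delta$. Gaussian moves lose only the factor $c=1+O(\eta)$.

\begin{lemma}[A cheap move or a curvature update]\label{lem:gauss}
Given the past, a Gaussian attempt is accepted or contains a failed probe with
probability at least $\eta^2/2$. An accepted attempt does not increase $\Phi$.
\end{lemma}
\begin{proof}
Put $\varphi(p):=D(x+p,x)$. This function is convex and nonnegative, and
$\varphi(0)=0$. Number the indices of $J$ as $1,\dots,d$ in increasing order. Let
$P_j:=\sum_{i\le j}G_ie_i$, and let $A_j$ be the event that the
probes~\eqref{eq:path} for $p=G$ pass at the first $j$ indices.

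Since both signs are probed, $A_j$ depends only on $G_1,\dots,G_{j-1}$ and
$|G_j|$. On $A_j$, the average of $\varphi(P_j)$ over the sign of $G_j$ is at
most $\varphi(P_{j-1})+\frac12(1+\eta)b_jG_j^2$. As $\varphi\ge0$ and
$A_j\subseteq A_{j-1}$,
\[
\E\big[\varphi(P_j)1_{A_j}\big]
\le\E\big[\varphi(P_{j-1})1_{A_{j-1}}\big]+\tfrac12(1+\eta)\alpha^2 .
\]
Hence $\E[\varphi(G)1_{A_d}]\le\frac12(1+\eta)d\alpha^2$.

The map $2\Pi-I$ is an isometry for $\|\cdot\|_b$ on the coordinates in $J$. All
four vectors $p$ thus have the law of $G$ and satisfy the same bound with their
own probes. Let $A$ be the event that all probes pass. The vector $u$ is the
midpoint of $G$ and $2u-G$, so convexity gives
\[
\E\big[(\varphi(u)+\varphi(-u))1_A\big]\le(1+\eta)d\alpha^2 .
\]
Let $F$ be the part of $A$ on which the first test in~\eqref{eq:accept} fails.
The variable $X:=\|u\|_b^2/\alpha^2$ is chi-squared with $d-3$ degrees of
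freedom, and the last display gives
\[
\E[X1_F]\le(1+\eta)d/c=(1-2\eta)d .
\]
Since $\E X=d-3\ge(1-\eta)d$, we obtain $\E[X1_{F^c}]\ge\eta d$. Also
$\E X^2=(d-3)(d-1)\le d^2$. The Cauchy--Schwarz inequality yields
$\Pr(F^c)\ge\eta^2$.

It remains to check the length of $h$. Markov's inequality gives
$\Pr(\|h\|>\eta\delta)\le\eta^2/4$. Some entry of $h$ is a centered Gaussian with
standard deviation at least $\eta^2\delta/(2\sqrt d)$. A standard Gaussian lies
in $[-a,a]$ with probability at most $a$, so the lower bound on $\|h\|$ fails
with probability at most $\eta^2/4$. This proves the first claim.

For $\Phi$, the function $\omega(t)+ct^2$ is concave on $[0,\bar\theta]$. After
acceptance, the mean of $\Phi$ over the two candidate states therefore exceeds
$\Phi(x,\theta)$ by at most
$\frac12(\varphi(u)+\varphi(-u))-\frac c2\|u\|_b^2\le0$.
\end{proof}

\begin{proposition}[Final rounding]\label{prop:round}
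Suppose S5 starts at $(x,\theta)$. It ends after an expected number of moves and
attempts polynomial in $n$, $1/\lambda$ and $1/\eta$. Either a probe fails, or
the recorded point $\widehat x\in C$ satisfies
\[
f(\widehat x)\le\Gamma(x,\theta),\qquad
\|\widehat x\|_0\le(1+14\eta)(1+1/\lambda)s+7/\eta .
\]
\end{proposition}
\begin{proof}
No move decreases $\|\theta\|^2$, which is at most $s$. By~\eqref{eq:accept}, at
most $N:=64ds/(\eta^8\delta^2)$ attempts are accepted. Each creates at most $d$
small indices, so there are at most $n+dN$ elimination moves. By
Lemma~\ref{lem:gauss}, the expected number of attempts is at most
$2(N+1)/\eta^2$.

For $0\le t\le\bar\theta\le1-\delta$ we have
\[
t(\bar\theta-t)\le\bar\theta\,t(1-t),\qquad
\delta^2-(\delta-t)_+^2\le2\delta\,t(1-t).
\]
Moreover $c\bar\theta\le(1-3\eta)\lambda$ and $16\delta\le\eta\lambda$. Hence
$f\le\Phi\le\Gamma$ at every state. Since $\Phi$ does not increase during S5,
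the objective bound follows.

At the end, each sign has at most three small indices and at most $d-1$ middle
indices. These number at most $2d+4\le7/\eta$ in total. Every other nonzero entry
has $\theta_i>(1-\eta)\bar\theta$ or $|x_i|>(1-\eta)\tau_\sigma$. By
$\one^T\theta\le s$ and~\eqref{eq:cap}, the number of such entries is at most
\begin{equation}\label{eq:count}
\frac{s}{(1-\eta)(1-6\eta)\lambda}+\frac{s}{1-\eta}.
\end{equation}
Finally, $(1-\eta)(1-6\eta)\ge1-7\eta\ge1/(1+14\eta)$ for $\eta\le1/14$.
\end{proof}

\subsection{The main iteration}

Put $\Delta:=\max_k\sum_ig_i(x^{[k]})^2/(\lambda^2L_i)$. The method does not use
this number.

\begin{proposition}[Linear decrease of the gap]\label{prop:descent}
Between consecutive visits to S3 in one run, $\Psi-\ell$ is reduced to at most
$1-\gamma/2$ times its value. A run performs S2 at most
$2+(2/\gamma)\ln(1+\Delta/\epsilon)$ times.
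\end{proposition}
\begin{proof}
Write
\[
\Psi=f+\tfrac12(1-\eta)\lambda V+4R,\qquad
R(x,\theta):=\sum_ib_i\Big(\frac{\delta x_i^2}{\theta_i}-x_i^2\Big)_+ .
\]
Since $0\le R\le\delta V$ and $\eta\lambda/2=30\delta$,
\begin{equation}\label{eq:sandwich}
\Gamma\le\Psi\le\Gamma+34\delta V .
\end{equation}
Let $(\tilde x,\tilde\theta)$ be the convex combination formed in S4. A tilde
marks values at this state, and unmarked values refer to $(x,\theta)$. Put
$W:=\|x'-x\|_b^2+V(x',\theta')$. We claim that
\begin{align}
\tilde f&\le f+\gamma g(x)^T(x'-x)+15\gamma\delta W,\label{eq:f}\\
\tilde V&\le(1-\gamma)V+\gamma W,\label{eq:V}\\
\tilde R&\le R+\gamma\delta(3V+2W).\label{eq:R}
\end{align}

For~\eqref{eq:f}, use~\eqref{eq:split} with $p=n$, then~\eqref{eq:upper} and
$L\le b/\lambda$. This gives
$D(\tilde x,x)\le n\gamma^2\|x'-x\|_b^2/(2\lambda)$, and
$n\gamma/(2\lambda)=15\delta$. Inequality~\eqref{eq:V} follows from the convexity
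of $(a,t)\mapsto a^2/t$ and the identity
\[
\|\tilde x\|_b^2=(1-\gamma)\|x\|_b^2+\gamma\|x'\|_b^2
-\gamma(1-\gamma)\|x'-x\|_b^2 .
\]

We prove~\eqref{eq:R} for one coordinate, dropping its index and the factor
$b_i$. The left side vanishes unless $0<\tilde\theta<\delta$, which we assume.
Put $a:=(1-\gamma)|x|+\gamma|x'|$. Then $a\ge|\tilde x|$ and
$a^2\ge(1-2\gamma)x^2$. Convexity of $a^2/t$ gives
\[
\tilde R\le\frac{\delta a^2}{\tilde\theta}-a^2
\le\frac{\delta x^2}{\theta}+\gamma\delta\frac{x'^2}{\theta'}-(1-2\gamma)x^2
\le R+2\gamma x^2+\gamma\delta\frac{x'^2}{\theta'} .
\]
Here $x'^2/\theta'=V(x',\theta')+x'^2\le2W+2x^2$. Also
$\theta<\delta/(1-\gamma)$ and $\gamma+\delta\le1/5$, so
$x^2=V\theta/(1-\theta)\le\frac54\delta V$. Since $\frac54(2+2\delta)\le3$, this
proves~\eqref{eq:R}.

Now combine the three bounds. The coefficient of $\gamma W$ is
$15\delta+\frac12(1-\eta)\lambda+8\delta\le\lambda/2$. Therefore
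\begin{align*}
\tilde\Psi-\Psi
&\le\gamma\Big[M_x(x',\theta')-f-\big(\tfrac12(1-\eta)\lambda-12\delta\big)V\Big]\\
&\le-\gamma\,[\Gamma-\ell+18\delta V]\ \le\ -\tfrac\gamma2(\Psi-\ell).
\end{align*}
The last step uses~\eqref{eq:sandwich} and $\Gamma>\ell$, which holds because the
test in S3 failed. The sweep does not increase $\Psi$, and S2 does not decrease
$\ell$. This proves the contraction.

At the first visit to S3 we have $\Psi=f(x^{[k]})$. Dropping $V$
from~\eqref{eq:model} and minimizing over $x'\in\R^n$ gives
\[
\Psi-\ell\le\sum_i\frac{g_i(x^{[k]})^2}{2\lambda b_i}\le\frac\Delta2 .
\]
Whenever the test fails, $\Psi-\ell\ge\Gamma-\ell>\epsilon/2$. The iteration
bound follows.
\end{proof}

\subsection{The global guarantee}

\begin{theorem}[Scale-free guarantee on every symmetric convex set]\label{thm:main}
Let $\eta\in(0,1/14]$ and $\epsilon>0$. Under Assumption~\ref{ass},
Algorithm~\ref{alg} terminates almost surely, and its output always satisfies
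\[
\widehat x\in C,\qquad
f(\widehat x)\le\min_{x\in C\cap C_s}f(x)+\epsilon,\qquad
\|\widehat x\|_0\le(1+14\eta)\Big(1+\frac1\lambda\Big)s+\frac7\eta .
\]
The number of convex solves is
\[
O\Big(\frac{n^2}{\eta^2\lambda^2}\,\ln\frac2\lambda\,
\ln\Big(2+\frac\Delta\epsilon\Big)\Big).
\]
The expected numbers of evaluations and other operations are polynomial in $n$,
$1/\lambda$, $1/\eta$ and $\ln(2+\Delta/\epsilon)$. If S5 records $x$ without
making any move, the method is deterministic and the same conclusions hold with
the sparsity bound $61s/(\eta\lambda)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:diag}, there are at most $s+1+2n\ln(1/\lambda)/\eta$ runs.
Proposition~\ref{prop:descent} bounds the number of iterations in each run, and
each sweep in S4 has at most $n$ moves. Proposition~\ref{prop:round} bounds the
work in S5. It also shows that every recorded point is feasible and has the
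stated sparsity.

Let $y$ solve~\eqref{eq:ccop} and have $k$ positive entries. With the indicator
$\theta^y$ of its support, it is a state for pattern $k$, and $V(y,\theta^y)=0$.
Consider the last run for this pattern. Every $x$ entering S2 lies in $C_r$ by
Lemma~\ref{lem:elim}. Since $b\le L$, inequality~\eqref{eq:lower} gives
\[
M_x(y,\theta^y)=f(x)+g(x)^T(y-x)+\tfrac\lambda2\|y-x\|_b^2\le f(y)=f_* .
\]
Thus $\ell\le f_*+\epsilon/2$ throughout the run, and S5 starts with
$\Gamma\le f_*+\epsilon$. Proposition~\ref{prop:round} gives the objective bound.
For the deterministic variant, use $f\le\Gamma$ and the count in the proof of
Lemma~\ref{lem:elim}.
\end{proof}

The term $s$ in $(1+1/\lambda)s$ comes from the caps. Several standard sets do
not need them.

\begin{corollary}[Sets determined by two sums]\label{cor:mass}
Suppose in addition that membership of $x$ in $C$ depends only on $\one^Tx^+$ and
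$\one^Tx^-$. Then, with $\tau_\pm=\infty$, Theorem~\ref{thm:main} holds with
\[
\|\widehat x\|_0\le(1+14\eta)s/\lambda+7/\eta .
\]
This covers $\R^n$, the orthant, the simplex, $\ell_1$-balls centered at zero,
and the sets $\{x:\one^Tx=1,\ \|x\|_1\le a\}$.
\end{corollary}
\begin{proof}
For $x\in K_k$, the vector $v=(\one^Tx^+,0,\dots,0,-\one^Tx^-)$ lies in $C$. It
lies in $Z_k$, because $x^\sigma\ne0$ forces $k_\sigma\ge1$. It majorizes every
vector with the same two sums, so moves without caps stay in $K_k$. The second
term of~\eqref{eq:count} disappears.
\end{proof}

\begin{corollary}[Quadratic objectives]\label{cor:quad}
Let $f$ be quadratic with Hessian $Q\succ0$. Let $\lambda>0$ be at most the least
eigenvalue of the correlation matrix $(Q_{ij}/\sqrt{Q_{ii}Q_{jj}})$, and put
$m:=(1+1/\lambda)s$. For every set $C$ and the oracles of Assumption~\ref{ass},
the method finds $\widehat x\in C$ with $f(\widehat x)\le f_*+\epsilon$ and
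$\|\widehat x\|_0\le m+20\sqrt m+98$. Its expected work is polynomial in $n$,
$1/\lambda$ and $\ln(2+\Delta/\epsilon)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $L_i=Q_{ii}$, $r=n$ and
$\eta=\min\{1/14,1/\sqrt{2m}\}$.
\end{proof}

For a factor covariance $Q=AA^T+\operatorname{diag}(\psi)$ with $\psi>0$, one may
take $\lambda=\min_i\psi_i/Q_{ii}$. The number of positions needed to match the
best $s$-asset portfolio is then controlled by the smallest share of
idiosyncratic variance, whatever the volatilities and the number of factors.

\section{An oracle lower bound}\label{sec:lower}

We hide the optimal support in a function that looks symmetric at almost every
query. This is a standard device for value-oracle lower bounds; see~\cite{FMV}.

\begin{theorem}[The leading constant is optimal]\label{thm:lower}
Fix $\lambda,\zeta\in(0,1)$ and let $C=\R^n$. For all large $n$, there are
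$s=\Theta(\sqrt n)$ and a finite family of convex functions satisfying
\eqref{eq:upper}--\eqref{eq:lower}, with $r=n$ and a common $L$, for which the
following holds. Take any randomized method that makes at most $2^s$ evaluations
of $(f,g)$. On some member of the family, it returns a point with
\[
\|x\|_0\le(1-\zeta)s/\lambda\qquad\text{and}\qquad f(x)\le f_*+1
\]
with probability at most $2^{1-s}$.
\end{theorem}
\begin{proof}
Choose $\beta\in(0,1)$ with $\lambda(1+\beta)\le1$ and
$\lambda/(\lambda+3\beta)\ge1-\zeta/2$. Put $s:=\lfloor\beta^2\sqrt n/4\rfloor$,
$\mu:=1-\lambda(1+\beta)$ and $f_0(x):=\frac12\|x\|^2-\one^Tx$. For $|S|=s$,
define
\[
a_S(x):=\frac1{\sqrt s}\sum_{i\in S}x_i-\beta\|x\|,\qquad
f_S:=f_0-\tfrac\mu2(a_S)_+^2 .
\]
The function $f_S$ is $C^1$. On the open convex set $\{a_S>0\}$, we have
$\|\nabla a_S\|^2\le1-\beta^2$ and $-\beta I\preceq a_S\nabla^2a_S\preceq0$.
Along every unit-speed line, $f_S$ is therefore piecewise $C^2$, with second
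derivative in $[\lambda(1+\beta),1+\beta]$. So
\eqref{eq:upper}--\eqref{eq:lower} hold with $L_i=1+\beta$.

We have $1-\mu(1-\beta)^2\le\lambda+3\beta$. Minimizing $f_S$ over the positive
multiples of the indicator of $S$ thus gives
\begin{equation}\label{eq:planted}
f_*\le-\frac{s}{2(\lambda+3\beta)}\le-\Big(1-\frac\zeta2\Big)\frac{s}{2\lambda}.
\end{equation}

Let $S$ be uniformly random and fix $x$. The set
$T:=\{i:|x_i|>n^{-1/4}\|x\|\}$ has at most $\sqrt n$ elements, and
\[
\frac1{\sqrt s}\sum_{i\in S}x_i
\le\Big(\sqrt{|S\cap T|/s}+\frac\beta2\Big)\|x\| .
\]
Hence $a_S(x)>0$ requires $|S\cap T|>\beta^2s/4$. By a union bound, this has
probability at most $2^sn^{-\beta^2s/8}\le4^{-s}$ for large $n$. If $a_S(x)\le0$,
then $f_S$ and $f_0$ have the same value and gradient at $x$.

Fix the random choices of the method and run it on $f_0$. With probability at
least $1-(2^s+1)4^{-s}\ge1-2^{1-s}$ over $S$, all its queries and its output $x$
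satisfy $a_S\le0$. The run on $f_S$ is then identical. If
$\|x\|_0\le(1-\zeta)s/\lambda$, inequality~\eqref{eq:planted} gives
\[
f_S(x)=f_0(x)\ge-\tfrac12\|x\|_0\ge f_*+\frac{\zeta s}{4\lambda}>f_*+1
\]
for large $n$. Averaging over the random choices and $S$ completes the proof.
\end{proof}

Together with Corollary~\ref{cor:mass}, this identifies $1/\lambda$ as the exact
threshold factor on $\R^n$, for fixed $\lambda$ and large $s$, among methods that
use polynomially many evaluations.

\section{Conclusion}

For convex objectives with bounded coordinate curvature and restricted strong
convexity, the global $s$-sparse value over any symmetric convex set can be
matched by a feasible point with about $(1+1/\lambda)s$ nonzeros. The required
diagonal is learned during the run, and the leading term $s/\lambda$ is optimal
in the oracle model. The result needs a valid value of $\lambda$ and a relaxed
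cardinality bound, and it does not cover nonconvex objectives. We have not shown
that the additional term $s$ is necessary for general symmetric sets. The work
bounds have not been optimized, and we report no numerical experiments.

\end{document}
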